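\documentclass[aps,pre,onecolumn,notitlepage,amssymb]{revtex4-2}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\overline{\mathcal{H}}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\argmin}{\mathop{\rm arg\,min}\limits}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal phase transition of reweighted least squares in compressed sensing\\ with annealed hierarchical priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse estimation with a hierarchical prior, such as the horseshoe, can be carried out by iteratively reweighted least squares. We determine how far the choice of prior can take this method in noiseless compressed sensing with a Gaussian design. The prior may change between iterations, following a schedule that depends on the signal distribution and the sampling ratio but not on the data. For Gauss--Bernoulli signals of every density, we prove that the infimum of the errors reachable with bounded weights and a dimension-independent number of iterations equals the error of Bayes-optimal approximate message passing. Above the recovery threshold of that algorithm, a schedule ending with truncated horseshoe priors converges geometrically to the true signal with high probability. Corresponding results hold for projected gradient descent. The priors are explicit up to an arbitrarily small correction, which is only shown to exist.
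\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing (CS) seeks a sparse vector of dimension $N$ from $M<N$ linear observations \cite{donoho}. For Gaussian observations, success is governed by a phase boundary in the plane of $\alpha=M/N$ and the fraction $\rho$ of nonzero entries. The boundary of $l_1$ minimization is known exactly \cite{dt,kwt}, and convex penalties in general fall short of Bayesian message passing \cite{cm}. This is the main reason for studying nonconvex penalties.

Hierarchical priors are a standard source of such penalties. Each entry is Gaussian with its own local scale $\lambda$, and $\lambda$ has a prior $\pi$. A half-Cauchy $\pi$ gives the horseshoe (HS) prior \cite{cps}. Optimizing alternately over the scales and the signal gives iteratively reweighted least squares (IRLS) \cite{focuss,palmer}, the zero-temperature counterpart of the Gibbs sampler. In practice the prior is often annealed, that is, changed gradually during the run \cite{cy}.

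Nagano and Hukushima \cite{nh1} used the replica method to compute where the true signal is stable under the HS penalty, and extended the calculation to other priors $\pi$. They closed by asking for a $\pi$ that combines a wide recoverable phase with efficient sampling. Their sequel \cite{nh2} exposed a conflict between recoverability and computation. A small global scale makes the true signal locally stable almost down to $\alpha=\rho$, but it traps the algorithm far from the signal. We take up the zero-temperature form of their question: how far can the choice of priors move the phase boundary of IRLS?

The natural benchmark is the threshold $\alpha_{\rm B}$ of Bayes-optimal approximate message passing (AMP) \cite{krzakala}. No first-order method passes it in a bounded number of iterations \cite{cmw}. Several studies compare annealed nonconvex penalties with this benchmark \cite{zheng,sakata,barbier,gu,morita}, using the state evolution of a message-passing algorithm. With freely chosen penalties, AMP reaches $\alpha_{\rm B}$ for a simple reason: the posterior mean is itself the proximal map of a penalty \cite{gribonval,advani}.

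That argument needs the Onsager memory term of AMP, which IRLS and gradient descent lack. In other inference problems, local dynamics on a fixed posterior has been found to lag behind AMP \cite{sarao}. The global guarantees for IRLS that we know assume conditions under which $l_1$ minimization already succeeds \cite{ddfg,kummerle}. Two-step reweighted $l_1$ minimization provably improves on the $l_1$ boundary for Gaussian amplitudes, by a small margin \cite{khajehnejad}. Descent on the Thouless--Anderson--Palmer free energy has been shown to converge once it is initialized by AMP \cite{cflm}.

Here we prove that, for Gauss--Bernoulli signals of every density, the best boundary of annealed IRLS is exactly $\alpha_{\rm B}$. The schedule of priors may use the signal distribution. The converse concerns bounded weights and a number of iterations independent of $N$. For orientation, the numerical values at $\rho=0.1$ are about $0.33$ for $l_1$, $0.27$ for the HS prior of Ref.~\cite{nh1}, and $0.21$ for $\alpha_{\rm B}$.

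The proof rests on two observations. First, Gaussian smoothing turns a denoiser that makes progress in AMP into a penalty with a replica-symmetric (RS) stationary point, and the de~Almeida--Thouless (AT) condition then holds automatically. This produces a path of approximate stationary points, starting from a convex problem, with at most one unstable direction. Second, a small change of the prior can steer that direction as long as the path has not reached a fixed point of Bayes-optimal AMP. The stationary points are constructed by Bolthausen's method \cite{bolthausen,bm}. Their stability analysis uses Celentano's idea of applying a Gaussian comparison inequality after conditioning on AMP \cite{celentano}.

Section~\ref{sec:2} fixes the model and the algorithms. Section~\ref{sec:3} states the theorems and constructs the priors, and Sec.~\ref{sec:4} analyzes the iteration. Section~\ref{sec:5} discusses the scope of the results. The three appendices establish the properties of the stationary points.

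\section{Problem settings and Formulation}
\label{sec:2}

\subsection{Compressed sensing with annealed hierarchical priors}

We observe $y=Xw_0$, where $X\in\R^{M\times N}$ has independent $\mathcal N(0,1/M)$ entries and $M/N\to\alpha\in(0,1)$. The entries of $w_0$ are independent copies of a variable $W$, independent of $X$, and $\rho=\Pr(W\ne0)$. Two classes of signals are considered.
\begin{itemize}
\item[(G)] $W\sim\mathcal N(0,\Sigma)$, where the random variance $\Sigma\ge0$ takes finitely many values and $0<\rho<1$. The Gauss--Bernoulli model of Ref.~\cite{nh1} has $\Sigma\in\{0,1\}$.
\item[(B)] $W$ is bounded and not constant.
\end{itemize}

Let $P$ be the orthogonal projection onto $\ker X$, and call $w$ feasible if $Xw=y$. On $\R^N$ we use $\ip ab=N^{-1}a^\top b$ and $\|a\|^2=\ip aa$, so that $\|w-w_0\|^2$ is the mean squared error (MSE). The Euclidean norm is $|a|$. Scalar functions and products act on vectors entrywise, and $\bH(w)=N^{-1}\sum_i\cH(w_i)$. The abbreviation ``w.h.p.'' means with probability tending to one as $N\to\infty$, and $o(1)$ denotes convergence to zero in probability. The letter $\xi$ denotes a standard Gaussian variable or vector independent of everything else.

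As in the zero-temperature limit of Ref.~\cite{nh1}, a local-scale prior $\pi$ defines the penalty
\begin{equation}
\cH(w)=\min_{\lambda}\left[\frac{w^2}{2\lambda^2}-\ln\pi(\lambda)\right].
\label{eq:penalty}
\end{equation}
If $\lambda^*(w)$ is the minimizer, the weight $\Omega(w)=\lambda^*(w)^{-2}$ is even and nonincreasing in $|w|$, and $\cH'(w)=w\Omega(w)$. We call $\pi$ \emph{admissible} if $\Omega$ is continuous, positive and bounded.

Conversely, let $\Omega$ be even, continuous, strictly decreasing in $|w|$, and bounded between positive constants, and define $\cH'(w)=w\Omega(w)$. Then $\cH$ is concave in $w^2$. By Legendre duality \cite{palmer}, Eq.~\eqref{eq:penalty} holds up to an additive constant with
\begin{equation}
\pi(\lambda)\propto\exp\inf_w\left[\frac{w^2}{2\lambda^2}-\cH(w)\right],
\qquad \Omega(\infty)<\lambda^{-2}\le\Omega(0).
\label{eq:prior}
\end{equation}

One step of IRLS optimizes the local scales and then the signal:
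\begin{equation}
w^+=\argmin_{Xw'=y}\ \sum_i\Omega(w_i)\,w_i'^2 .
\end{equation}
We also treat projected gradient descent (GD), $w^+=w-\Omega^{-1}P\cH'(w)$, where now $\Omega>0$ is a constant. For GD the pair $(\cH,\Omega)$ is admissible if $\cH'$ is Lipschitz and $\cH''\le\Omega$ almost everywhere.

In both algorithms, $w^+=w+\Delta$ minimizes over feasible $w'$ the convex quadratic
\begin{equation}
\bH(w)+\ip{\cH'(w)}{w'-w}+\tfrac12\ip{w'-w}{\Omega(w)(w'-w)},
\label{eq:major}
\end{equation}
which is an upper bound for $\bH(w')$. Therefore
\begin{equation}
\Delta\in\ker X,\qquad P[\Omega(w)\Delta+\cH'(w)]=0,\qquad
\bH(w^+)\le\bH(w)-\tfrac12\ip\Delta{\Omega(w)\Delta}.
\label{eq:step}
\end{equation}

A \emph{schedule} is a sequence of admissible priors for IRLS, or of admissible pairs for GD. It may depend on $\alpha$ and the law of $W$, but not on $N$, $X$ or $y$. Starting from the minimum-norm solution $w^0=X^+y$, we perform one step with each member of the schedule.

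\subsection{Formulation of the Bayes-optimal boundary}

For $V>0$, let $f_V(h)=\E[W\mid W+\sqrt V\xi=h]$, and let $\mmse(V)$ be the MSE of this denoiser. Put $m(V)=\mmse(V)/V$. The posterior variance equals $Vf_V'(h)$, so $m(V)=\E f_V'(W+\sqrt V\xi)$.

For every $V_1>0$ there is a constant $C$ such that
\begin{equation}
0\le f_V'(h)\le C/V\qquad(h\in\R,\ V\ge V_1).
\label{eq:lip}
\end{equation}
In case (B) the posterior variance is bounded. In case (G), the variance of $W$ given $(h,\Sigma)$ is bounded, and the means for different values of $\Sigma$ differ by at most $C|h|/V$. The posterior probability that $\Sigma$ is not maximal is at most $Ce^{-ch^2/V^2}$, so the posterior variance is again bounded.

Define
\begin{equation}
\alpha_{\rm B}=\sup_{V>0}m(V),\qquad v_*=\sup\{V>0:m(V)\ge\alpha\},
\end{equation}
with $v_*=0$ if the set is empty. Bayes-optimal AMP has the state evolution $V\mapsto\mmse(V)/\alpha$. Its limiting MSE is $\mmse(v_*)=\alpha v_*$, which is zero for $\alpha>\alpha_{\rm B}$ and positive for $\alpha<\alpha_{\rm B}$. In case (G), revealing $\Sigma$ gives $m(V)\ge\E[\Sigma/(\Sigma+V)]$, and hence $\alpha_{\rm B}\ge\rho$.

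\section{Analytical results}
\label{sec:3}

Both theorems apply to IRLS with signals of class (G), and to GD with signals of class (G) or (B).

\begin{theorem}\label{th:1}
For every finite schedule, the MSE of the last iterate converges in probability to a constant. The infimum of these constants over all finite schedules is $\alpha v_*$, the limiting MSE of Bayes-optimal AMP.
\end{theorem}

\begin{theorem}\label{th:2}
Suppose that $\alpha>\max(\alpha_{\rm B},\rho)$, which in case (G) just means $\alpha>\alpha_{\rm B}$. There are an infinite schedule and constants $c,C>0$, independent of $N$, such that w.h.p.
\[
\|w^t-w_0\|\le Ce^{-ct}\qquad\text{for all }t\ge0.
\]
After finitely many steps, the schedule uses HS priors with a fixed global scale, truncated to local scales above a geometrically decreasing level.
\end{theorem}

To construct the priors, it is convenient to design the proximal map $\eta=(\mathrm{id}+\cH')^{-1}$, called the score function in Ref.~\cite{nh1}. With $Y=W+\sqrt v\,\xi$, we require
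\begin{equation}
\E\,\eta'(Y)=\alpha,\qquad \E(\eta(Y)-W)^2=\alpha v,\qquad \E\,\eta'(Y)^2<\alpha.
\label{eq:RS}
\end{equation}
The first two conditions are the RS saddle point equations, and the third is the AT condition. The replica method only motivates these conditions and is not used in the proofs.

The Bayes denoiser satisfies the two equalities only when $m(v)=\alpha$, so we modify it. For $V>v_*$, set
\begin{equation}
\kappa=\frac{\alpha-m(V)}{1-m(V)}\in(0,1),\qquad
F_{V,s}(h)=\kappa h+(1-\kappa)\,\E f_V\big(h+\sqrt{V-s}\,\xi\big),\quad 0\le s\le V.
\label{eq:design}
\end{equation}

\begin{proposition}\label{pr:design}
For $V>v_*$ there is a unique $v=v(V)\in(0,V)$ with $\E(F_{V,v}(W+\sqrt v\,\xi)-W)^2=\alpha v$. It is continuous in $V$, and $\eta_V=F_{V,v}$ satisfies all of Eq.~\eqref{eq:RS}. In case (G), $\eta_V$ is odd, and $\eta_V(h)/h$ has a positive derivative for $h>0$ and stays in a compact subinterval of $(0,1)$.
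\end{proposition}

\begin{proof}
Let $\beta_s$ be a Brownian motion independent of $W$, and put $\Psi(s)=\E(F_{V,s}(W+\beta_s)-W)^2$. Both $F_{V,s}(W+\beta_s)$ and $F'_{V,s}(W+\beta_s)$ are martingales. Writing $m=m(V)$, the second has the constant mean $\kappa+(1-\kappa)m=\alpha$. The It\^o isometry gives
\[
\Psi'(s)=\E F'_{V,s}(W+\beta_s)^2,
\]
which is nondecreasing. Thus $\Psi$ is convex.

We have $\Psi(0)>0$, because $\E[W(W-F_{V,0}(W))]=(1-\kappa)\mmse(V)>0$. At the other end, orthogonality of the conditional expectation gives
\[
\Psi(V)=V[m+\kappa^2(1-m)]<V[m+\kappa(1-m)]=\alpha V.
\]
The convex function $\Psi(s)-\alpha s$ therefore has exactly one zero $v$ in $(0,V)$, and its slope there is negative. This proves Eq.~\eqref{eq:RS}. Since the sign change is unique and $\Psi$ is jointly continuous in $(V,s)$, the zero is continuous in $V$.

In case (G), $f_V(h)/h=\E[\Sigma/(\Sigma+V)\mid h]$ is bounded away from one. It increases strictly with $|h|$, because raising $h^2$ tilts the posterior by an increasing function of $\Sigma$. Since $f_V$ is odd, for $t=V-v$ and $h>0$ we have
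\[
\frac{\E f_V(h+\sqrt t\,\xi)}h=\int_0^\infty\frac{f_V(x)}x\,p_h(x)\,dx,
\qquad p_h(x)\propto xe^{-x^2/2t}\sinh(xh/t),
\]
where $p_h$ is a probability density. The derivative in $h$ is the covariance under $p_h$ of $f_V(x)/x$ and $(x/t)\coth(xh/t)$. Both functions are strictly increasing, so this covariance is positive.
\end{proof}

Define the penalty $\cH_V$ and a correction $B_V$ by
\begin{equation}
\cH_V'(\eta_V(h))=h-\eta_V(h),\qquad
B_V(\eta_V(h))=\chi(h)\,[\eta_V(h)-f_{v(V)}(h)].
\label{eq:family}
\end{equation}
Here $\chi$ is a smooth even cutoff with compact support in $\R\setminus\{0\}$, fixed in Appendix~\ref{app:C}. The corrected penalties are given by
\begin{equation}
\cH'_{V,\theta}=\cH_V'+\theta B_V.
\label{eq:corrected}
\end{equation}

In case (G), the weight of $\cH_V$ satisfies $\Omega_V(\eta_V(h))=h/\eta_V(h)-1$. By Proposition~\ref{pr:design}, it lies between positive constants and has a negative derivative on $(0,\infty)$. The same holds for $\Omega_{V,\theta}(w)=\Omega_V(w)+\theta B_V(w)/w$ when $|\theta|$ is small, uniformly for $V$ in a compact interval. Equation~\eqref{eq:prior} then gives an admissible prior. For GD we take $\Omega_{V,\theta}$ to be one sufficiently large constant.

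Our schedules lower $V$ through a finite grid and perform a fixed number of steps at each value. The corrections $\theta$ can be kept below any prescribed bound. The proof also shows that they can all be zero if, throughout the range of $V$ used,
\begin{equation}
\min_{\vartheta\in\R}\E\Big[\eta_V'(Y)\big(\eta_V(Y)-W-\vartheta\,(Y-\eta_V(Y))\big)^2\Big]<\alpha v.
\label{eq:long}
\end{equation}
Neither theorem assumes this inequality.

\section{Analysis of the iteration}
\label{sec:4}

We use Gordon's escape theorem \cite{gordon} in the following form. Let $T$ be a closed subset of the Euclidean unit sphere whose Gaussian width $\E\sup_{u\in T}\xi^\top u$ is at most $\sqrt n-1-s$, where $s>0$. Then the kernel of a matrix with $n$ independent standard Gaussian rows meets $T$ with probability at most $e^{-s^2/2}$. We also use that the nonzero singular values of $X$ lie w.h.p.\ in a fixed compact subinterval of $(0,\infty)$.

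\begin{lemma}\label{le:kernel}
Let $S\subset\{1,\dots,N\}$ be independent of $X$, with $|S|/N\to\rho'<\alpha$. There is $c_0\in(0,1)$ such that w.h.p.\ $N^{-1}\sum_{i\notin S}|d_i|\ge c_0\|d\|$ for all $d\in\ker X$.
\end{lemma}

\begin{proof}
If $|d|=1$ and $\sum_{i\notin S}|d_i|\le c_0\sqrt N$, then for any $b>0$,
\[
\xi^\top d\le\Big[\sum_{i\in S}\xi_i^2+\sum_{i\notin S}(|\xi_i|-b)_+^2\Big]^{1/2}+bc_0\sqrt N.
\]
Take $b$ large and then $c_0$ small. The width of the set of such $d$ is then at most $\sqrt{\alpha'N}$ for some $\alpha'<\alpha$, and the escape theorem applies.
\end{proof}

\subsection{Existence of the limit and lower bound}
\label{sec:lower}

A \emph{first-order vector} is obtained from $y$ by a fixed number of multiplications by $X$ or $X^\top$ and of Lipschitz maps applied entrywise to vectors already computed. Celentano, Montanari and Wu \cite{cmw} prove the following for sub-Gaussian $W$, when Gaussian noise of variance $\sigma^2>0$ is added to $y$. The joint empirical law of $w_0$ and finitely many first-order vectors in $\R^N$ converges in probability to a deterministic limit, in the Wasserstein metric $W_2$. Moreover, the limiting MSE of each such vector is at least $\mmse(v_t)$ for some finite $t$, where
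\[
v_0=\infty,\qquad v_{t+1}=\sigma^2+\mmse(v_t)/\alpha.
\]
Since $\mmse$ is increasing, $v_t\ge v_*$ for all $t$. Removing the noise moves a first-order vector by $O(\sigma)$. The convergence and the lower bound $\alpha v_*$ therefore hold for noiseless data as well.

Call a random vector \emph{approximable} if, for every $\epsilon>0$, it is w.h.p.\ within $\epsilon$ of some first-order vector. Both conclusions extend to approximable vectors. Polynomial approximation on the spectrum of $X^\top X$ shows that $w^0$ is approximable and that $P$ preserves approximability. So does any continuous entrywise map of linear growth, since it can be approximated by Lipschitz maps in $L^2$ of the limiting law.

Suppose that $w$ is approximable and the step is admissible. Take $c_0$ from Lemma~\ref{le:kernel} with $S=\emptyset$. For some $\omega_0>0$, w.h.p.\ $\Omega(w_i)\ge\omega_0$ for all but $c_0^2N/4$ indices. The lemma and the Cauchy--Schwarz inequality give $\ip d{\Omega(w)d}\ge\omega_0c_0^2\|d\|^2/4$ on $\ker X$. Hence
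\[
d\mapsto d-(\sup\Omega)^{-1}P[\Omega(w)d+\cH'(w)]
\]
is a contraction of $\ker X$, with a rate independent of $N$, whose fixed point is $\Delta$. Thus $w^+$ is approximable. Induction over the steps proves the convergence and the lower bound in Theorem~\ref{th:1}.

\subsection{Stationary points}

Fix a compact interval $I\subset(v_*,\infty)$ on which $v(V)>v_*$. Positive constants $c,C$ may change from line to line, but they are uniform in $V\in I$. We often omit the index $V$. By Eq.~\eqref{eq:lip}, Proposition~\ref{pr:design} and compactness, there are $L\ge1$ and $k<1$ such that
\begin{equation}
c\le\eta'\le L,\qquad|\eta''|\le C,\qquad\E\,\eta'(Y)^2\le k^2\alpha.
\label{eq:uniform}
\end{equation}
The bound on $\eta''$ follows from the Gaussian smoothing, since $V-v\ge c$. Thus $\cH''=1/(\eta'\circ\eta^{-1})-1$ is bounded, Lipschitz and at least $1/L-1$. The weight $\Omega$ is also Lipschitz, because for IRLS it equals $\int_0^1\cH''(sw)\,ds$.

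\begin{proposition}\label{pr:points}
There are $\delta,\mu_0>0$, a cutoff $\chi$ and a modulus of continuity $\varpi$ with the following property. For any finite set of values $V\in I$, one can construct random vectors $\hat d=\hat d_V$ and $e=e_V$ in $\ker X$, using auxiliary randomness, such that the statements below hold w.h.p. Write $\hat w=w_0+\hat d$, $a=\cH''(\hat w)$ and $\omega=\Omega(\hat w)$.
\begin{enumerate}
\item[(i)] $\|\hat d\|^2=\alpha v+o(1)$, $\|P\cH'(\hat w)\|=o(1)$, and $\|\hat d_V-\hat d_{V'}\|\le\varpi(|V-V'|)+o(1)$.

\item[(ii)] $\ip u{\bar au}\ge2\mu_0\ip u{\omega u}$ for every $u\in\ker X$ orthogonal to $\hat d$ and every vector $\bar a$ with $\|\bar a-a\|\le\delta$ and entries at least $1/L-1$.

\item[(iii)] There are deterministic $\mu\in[-C,\mu_0]$ and $\gamma\ge0$, with $\mu=\mu_0$ or $\gamma=0$, such that
\[
\|P[(a-\mu\omega)e]-\gamma\hat d\|=o(1),\quad
\ip e{\omega e}=1,\quad\ip e{\hat d}\ge c,\quad\ip e{B(\hat w)}\ge c.
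\]
The empirical law of $e$ converges in $W_2$ to a law with fourth moment at most $C$. If Eq.~\eqref{eq:long} holds on $I$, one can take $\mu=\mu_0$ throughout.
\end{enumerate}
\end{proposition}

Parts (i), (ii) and (iii) are proved in Appendices~\ref{app:A}, \ref{app:B} and \ref{app:C}, respectively. Part (i) does not use the assumption $v>v_*$.

\subsection{Following the path}

We first allow the corrections to depend on all the random variables, including $w_0$. This dependence is removed afterwards.

\begin{lemma}\label{le:track}
There are $c,C>0$ such that, for all sufficiently small $r_0>0$ and all $\iota\in(0,r_0]$, the following holds w.h.p. From any feasible point within $r_0$ of $\hat w$, one can choose $\theta_1,\theta_2,\ldots\in\iota\mathbb Z$ with $|\theta_j|\le Cr_0$ so that, after $n$ steps with the penalties $\cH_{V,\theta_j}$, the distance to $\hat w$ is at most $C(e^{-cn}r_0+\iota)$.
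\end{lemma}

\begin{proof}
Consider feasible $w=\hat w+u$ with $\|u\|\le r$, where $r\ge\iota$ is a small constant fixed below. W.h.p.\ $\|P\cH'(\hat w)\|\le\iota$. If a vector $f$ has entries bounded by $C$ and $\|f\|\le Cr$, then
\begin{equation}
\|fe\|\le r^{-1/2}\|f\|+C\|(|e|-r^{-1/2})_+\|\le C\sqrt r,
\label{eq:ui}
\end{equation}
where $|e|$ is taken entrywise and we used the fourth-moment bound.

Let $\bar a$ be any average of $\cH''(\hat w+su)$ over $s\in[0,1]$, so that $\|\bar a-a\|\le Cr$. Write $u=u'+be$ with $u'\perp\hat d$. Then $|b|+\|u'\|\le C\|u\|$. Proposition~\ref{pr:points}(ii), (iii) and Eq.~\eqref{eq:ui} give
\[
\ip u{(\bar a-\mu\omega)u}\ge(2\mu_0-\mu)\ip{u'}{\omega u'}+\gamma b^2\ip e{\hat d}-C\sqrt r\,\|u\|^2.
\]
Define $\ell=0$ if $\mu=\mu_0$, and $\ell=\ip{\omega e}u$ otherwise. In the second case $\ip{u'}{\omega u'}\ge\ip u{\omega u}-\ell^2$. In both cases, for small $r$,
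\[
\ip u{\bar au}\ge c\|u\|^2-C\ell^2.
\]
Put $g=P\cH'(w)$ and $\mathcal E=\bH(w)-\bH(\hat w)$. Taylor's formula for $\ip ug$ and for $\mathcal E$ now yields
\begin{equation}
\|u\|^2\le C(\|g\|^2+\ell^2+\iota^2),\qquad
c\|u\|^2-C(\ell^2+\iota^2)\le\mathcal E\le C(\|u\|^2+\iota^2).
\label{eq:PL}
\end{equation}

Choose $\theta$ as a nearest point of $\iota\mathbb Z$ to $(1-\mu)\ell/\ip e{B(\hat w)}$. By Eq.~\eqref{eq:step},
\[
\|\Delta\|\le C(\|u\|+\iota),\qquad\|g\|\le C(\|\Delta\|+|\theta|).
\]
If $\mu<\mu_0$, then $\gamma=0$. Pairing the linear equation in \eqref{eq:step} with $e$ and using Eq.~\eqref{eq:ui}, we obtain
\begin{align*}
\ell^+-\ell=\ip{\omega e}\Delta
&=-\ip e{\cH'(w)}-\theta\ip e{B(w)}+O(\sqrt r\,\|\Delta\|)\\
&=-\mu\ell-(1-\mu)\ell+O(\sqrt r\,\|u\|+\iota).
\end{align*}
In both cases, therefore, $(\ell^+)^2\le C(r\|u\|^2+\iota^2)$.

Since $B$ is bounded, the inequality in \eqref{eq:step}, applied to $\cH_{V,\theta}$, gives
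\[
\mathcal E^+\le\mathcal E-c\|\Delta\|^2+C|\theta|\,\|\Delta\|
\le\mathcal E-c\|u\|^2+C(\ell^2+\iota^2),
\]
where the last step uses Eq.~\eqref{eq:PL}. Let $\mathcal L=\mathcal E+K\ell^2$. Choose $K$ large and then $r$ small. We obtain
\[
c\|u\|^2-C\iota^2\le\mathcal L\le C(\|u\|^2+\iota^2),\qquad
\mathcal L^+\le(1-c)\mathcal L+C\iota^2.
\]
These inequalities give the claimed bound as long as the iterates stay within $r$ of $\hat w$. By the bound on $\|\Delta\|$, the next iterate is then within $C(r_0+\iota)$ of $\hat w$. For small $r_0$ this is less than $r$, which closes the induction.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{th:1}]
Fix $\epsilon>0$. By Eq.~\eqref{eq:lip}, we can take $V_0>v_*+\epsilon$ so large that $\sup\eta_{V_0}'<1$. Then $\cH_{V_0}$ is strongly convex. The estimates above hold for it with $\ell=\theta=0$ and without restriction on $\|u\|$. A bounded number of steps therefore brings $w^0$ as close as we wish to $\hat w_{V_0}$. If $v(V_0)\le v_*+\epsilon$, nothing more is needed.

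Otherwise, since $v(V)<V$, there is a largest $V_1\in(v_*+\epsilon,V_0)$ with $v(V_1)=v_*+\epsilon$. Take $I=[V_1,V_0]$ and a small $r_0\le\epsilon$. By Proposition~\ref{pr:points}(i), there is a finite grid in $I$ on which consecutive points $\hat w_V$ are w.h.p.\ within $r_0/2$ of each other. Choose $\iota$ small and $n$ large so that the bound in Lemma~\ref{le:track} is at most $r_0/2$. Applying the lemma at each grid point, from $V_0$ down to $V_1$, gives w.h.p.
\begin{equation}
\|w-w_0\|\le\sqrt{\alpha(v_*+\epsilon)}+\epsilon.
\label{eq:target}
\end{equation}

The number of steps is fixed, and each correction belongs to a fixed finite set. Thus w.h.p.\ at least one member of a finite list of deterministic schedules satisfies Eq.~\eqref{eq:target}. By Sec.~\ref{sec:lower}, the error of each member converges to a constant. One of these constants must obey the bound, and $\epsilon$ was arbitrary.
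\end{proof}

\subsection{Exact recovery with the horseshoe prior}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Take $\pi(\lambda)\propto(1+\lambda^2/\tau^2)^{-1}$, and let $\psi$ be the derivative of its penalty, divided by the value at $0+$. Minimizing in Eq.~\eqref{eq:penalty} gives $w/\tau=\sqrt2\,(1/\psi-\psi)$ for $w>0$. Thus $\psi$ is odd and decreases from $1$ to $0$ on $(0,\infty)$, and $\psi(w)\to0$ as $\tau\to0$ for fixed $w$. Set $\psi(0)=0$ and $K(w)=\int_0^w\psi$.

Truncating $\lambda$ from below caps the weight. Up to a constant factor, the truncated prior has the weight $\min\{\psi(w)/w,1/\epsilon\}$ for some $\epsilon>0$. Let $\psi_\epsilon$ be $w$ times this weight, and let $K_\epsilon$ be its antiderivative that agrees with $K$ for $|w|\ge\epsilon$. Then $K\le K_\epsilon\le K+\epsilon$, and $K_\epsilon$ increases with $\epsilon$. For GD we use $K_\epsilon$ with $\Omega=1/\epsilon$.

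We claim that there are $\tau,r>0$ and $c\in(0,1)$ such that w.h.p.
\begin{equation}
\ip d{\psi_\epsilon(w_0+d)}\ge c\|d\|-\epsilon
\qquad(d\in\ker X,\ \|d\|\le r,\ \epsilon\ge0),
\label{eq:sharp}
\end{equation}
where $\psi_0=\psi$. Apply Lemma~\ref{le:kernel} to the support $S$ of $w_0$. For $b>0$,
\[
\|1_S\,\psi_\epsilon(w_0+d)\|^2\le\Pr(0<|W|\le2b)+\psi(b)^2+r^2/b^2+o(1).
\]
Choosing $b$, then $\tau$, then $r$ small makes this less than $(c_0/8)^2$. Next let $b'>0$ satisfy $\psi(b')=1/2$. For $i\notin S$,
\[
d_i\psi_\epsilon(d_i)\ge\tfrac12(|d_i|-d_i^2/b')-\epsilon.
\]
If also $r\le c_0b'/4$, summing the two contributions proves Eq.~\eqref{eq:sharp} with $c=c_0/4$. Integrating the case $\epsilon=0$ along a ray shows that $\mathcal E_\epsilon(d)=\overline K_\epsilon(w_0+d)-\overline K(w_0)$ satisfies
\begin{equation}
c\|d\|\le\mathcal E_\epsilon(d)\le\|d\|+\epsilon\qquad(d\in\ker X,\ \|d\|\le r).
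\label{eq:barrier}
\end{equation}

Put $A=1+2/c+c^2/8$ and fix $\epsilon_0<cr/A$. Suppose that $\epsilon\le\epsilon_0$, $\|d\|\le r$ and $\mathcal E_\epsilon(d)\le A\epsilon$, and perform one step with $K_\epsilon$. By convexity of the upper bound \eqref{eq:major}, $\mathcal E_\epsilon\le A\epsilon<cr$ on the whole segment from $d$ to $d^+$. By Eq.~\eqref{eq:barrier}, this segment cannot meet the sphere $\|d\|=r$, so $\|d^+\|\le r$.

If $\|d\|\le2\epsilon/c$, then $\mathcal E_\epsilon(d^+)\le\mathcal E_\epsilon(d)\le(1+2/c)\epsilon$. Otherwise Eq.~\eqref{eq:sharp} gives $\ip d{\psi_\epsilon(w_0+d)}\ge c\|d\|/2$. Since $\Omega\le1/\epsilon$, a move of length $c\epsilon/2$ in the direction $-d$ lowers \eqref{eq:major} by at least $c^2\epsilon/8$. In both cases
\[
\mathcal E_{\epsilon^+}(d^+)\le\mathcal E_\epsilon(d^+)\le(A-c^2/8)\epsilon=A\epsilon^+,
\qquad\epsilon^+=\Big(1-\frac{c^2}{8A}\Big)\epsilon.
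\]
The hypotheses thus propagate, and $\|d\|\le A\epsilon/c$ decreases geometrically. They hold initially if $\|d\|\le\epsilon_0$. Because $v_*=0$, Theorem~\ref{th:1} supplies a finite schedule that achieves this w.h.p.
\end{proof}

\section{Summary and Discussion}
\label{sec:5}

For Gauss--Bernoulli signals, and for all signals of class (G), IRLS with suitably annealed local-scale priors has the same limiting error and the same phase boundary as Bayes-optimal AMP. No Onsager term is needed, and each step decreases the current penalty. The iterates depend on the data only through the affine space $w_0+\ker X$. The theorems therefore hold unchanged for any right-orthogonally invariant design of full row rank, independent of $w_0$, however ill-conditioned.

The analysis also clarifies the role of the HS prior. For a penalty that is concave in $|w|$, a continuous score function has $\eta'\in\{0\}\cup[1,\infty)$ almost everywhere. Then $\E\eta'^2\ge\E\eta'$, and the first and third conditions of Eq.~\eqref{eq:RS} are incompatible. Our path accordingly uses penalties that are smooth at the origin. The HS prior enters in the last stage, where the local stability studied in Ref.~\cite{nh1} is what matters.

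Several limitations remain. The schedule uses the signal distribution, and we have not estimated its length as $\alpha\downarrow\alpha_{\rm B}$. The corrections $\theta$ are selected from a finite list by an existence argument. Where Eq.~\eqref{eq:long} fails, they may hold the iterate near a saddle point, and such a schedule could be sensitive to finite-size fluctuations. We have not determined whether Eq.~\eqref{eq:long} ever fails for Gauss--Bernoulli signals. The lower bound does not cover iteration counts that grow with $N$. Finally, we have not treated a single fixed prior, noisy observations, or sampling at positive temperature.

\appendix

\section{Derivation of RS stationary points}
\label{app:A}

We use state evolution in the following form \cite{bm,jm,fvrs}. Let $\Phi:\R\times\R^n\to\R^n$, and let $d^0\in\R^{N\times n}$ have independent centered Gaussian rows distributed as $D^0$, independent of $(X,w_0)$. With $r^{-1}=0$, consider
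\begin{equation}
r^t=r^{t-1}-Xd^t,\qquad z^t=d^t+X^\top r^t,\qquad d^{t+1}=\Phi(w_0,z^t).
\label{eq:amp}
\end{equation}
Let $(Z^t)$ be the centered Gaussian process, independent of $(W,D^0)$, defined by
\begin{equation}
\E Z^sZ^{t\top}=\alpha^{-1}\E D^sD^{t\top},\qquad D^{t+1}=\Phi(W,Z^t).
\label{eq:se}
\end{equation}
If $\E\,\partial_z\Phi(W,Z^t)=\alpha\,\mathrm{Id}$ for all $t$, then Eq.~\eqref{eq:amp} is AMP with Onsager coefficient one. For fixed $t$, the empirical law of $(w_0,d^0,z^0,\dots,z^t)$ then converges in $W_2$, in probability, to the law of $(W,D^0,Z^0,\dots,Z^t)$. Also $M^{-1}r^{s\top}r^t\to\E Z^sZ^{t\top}$.

The cited results assume that $\Phi$ is Lipschitz. They extend to $C^1$ maps that, together with their derivatives, grow at most linearly. Indeed, multiply $\Phi$ by a smooth cutoff and run the corresponding AMP. By induction on $t$ and $W_2$ convergence, the resulting changes in the Onsager coefficients, the covariances and the iterates vanish as the cutoff is removed.

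We take $N\to\infty$ and then $t\to\infty$. At the end, a diagonal argument replaces $t$ by a sufficiently slowly growing $t(N)$. Suppose that $\E|Z^{t+1}-Z^t|^2\to0$. Then $Xd^t=r^{t-1}-r^t$ and $d^{t+1}-d^t$ are $o(1)$ in normalized norm, so
\begin{equation}
Pz^t=Pd^t=\Phi(w_0,z^t)+o(1).
\label{eq:fixed}
\end{equation}

Take $\Phi(W,z)=\eta(W+z)-W$ and $D^0\sim\mathcal N(0,\alpha v)$. By Eq.~\eqref{eq:RS}, every $Z^t$ has variance $v$, and the condition on $\partial_z\Phi$ holds. For jointly Gaussian standard variables $\xi_1,\xi_2$, the Hermite expansion and the inequality $1-x^j\le j(1-x)$ on $[-1,1]$ give
\[
\E(\phi(\xi_1)-\phi(\xi_2))^2\le\E\phi'(\xi_1)^2\;\E(\xi_1-\xi_2)^2.
\]
Apply this, conditionally on $W$, to $\phi_V(W,\xi)=(\eta_V(W+\sqrt v\,\xi)-W)/\sqrt{\alpha v}$. Equations~\eqref{eq:uniform} and \eqref{eq:se} yield
\[
\E(Z^{t+1}-Z^t)^2\le k^2\,\E(Z^t-Z^{t-1})^2.
\]

Define $\hat d=Pz^t=Pd^t$. Equation~\eqref{eq:fixed} gives $\hat w=\eta(w_0+z^t)+o(1)$, and so $\|\hat d\|^2=\alpha v+o(1)$. By Eq.~\eqref{eq:family}, $\cH'(\hat w)=z^t-Pz^t+o(1)$, which proves $\|P\cH'(\hat w)\|=o(1)$.

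For two values $V,V'$, run both recursions as two columns with independent initial vectors. Let $x_t$ be the $L^2$ distance between $Z_V^t/\sqrt{v(V)}$ and $Z_{V'}^t/\sqrt{v(V')}$. The same inequality gives
\[
x_{t+1}\le kx_t+\|\phi_V-\phi_{V'}\|_{L^2}.
\]
Hence $\limsup x_t\le\|\phi_V-\phi_{V'}\|_{L^2}/(1-k)$. Both $v(V)$ and $\phi_V\in L^2$ are uniformly continuous on $I$. This proves Proposition~\ref{pr:points}(i).

\section{Stability in the transverse directions}
\label{app:B}

Fix $V$ and $t$ in the scalar recursion of Appendix~\ref{app:A}. All constants below are independent of $t$. Condition on $w_0$, $d^0$, and the vectors $Xd^s$ and $X^\top r^s$ for $s\le t$. Each multiplied vector is a function of earlier results. Hence the block $\tilde X$ of $X$ from $\operatorname{span}(d^s)^\perp$ to $\operatorname{span}(r^s)^\perp$ still has independent Gaussian entries \cite{bolthausen,bm}, and it has at least $M-t-1$ rows.

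Write $u=u_\parallel+u_\perp$, where $u_\parallel$ is the projection onto $\operatorname{span}(d^0,\dots,d^t)$. By Eq.~\eqref{eq:amp}, every $u\in\ker X$ orthogonal to $\hat d$ belongs to
\[
U=\{u:\ \ip u{d^t}=0,\ \ \ip u{z^s}=\ip u{d^s}\text{ for all }s\le t\}.
\]
It also satisfies $\tilde Xu_\perp=0$, because $Xu_\parallel\in\operatorname{span}(r^s)$.

Let $p=\eta'(w_0+z^t)$. For a set $S$ of indices, let $p^S$ equal $L$ on $S$ and $p$ elsewhere, and put $Q_S(u)=\ip u{u/p^S}$. We shall find $\nu,\delta'>0$ such that w.h.p.
\begin{equation}
Q_S(u)\ge(1+2\nu^2)\|u\|^2\qquad(u\in U\cap\ker X,\ |S|\le\delta'N).
\label{eq:goal}
\end{equation}

This implies Proposition~\ref{pr:points}(ii). Indeed, $a=1/p-1+o(1)$. If $\|\bar a-a\|\le\delta:=\nu^2\sqrt{\delta'}/2$, the set $S=\{i:\bar a_i<1/p_i-1-\nu^2\}$ has at most $\delta'N$ elements. Since $\bar a\ge1/p^S-1-\nu^2$ entrywise, we get $\ip u{\bar au}\ge\nu^2\|u\|^2$. Any $\mu_0\le\nu^2/(2\sup\Omega)$ then works.

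\emph{Step 1: the revealed directions.}
The variables $D^0,\dots,D^t$ are linearly independent. Inductively, if $D^0,\dots,D^s$ are, then $Z^s$ is nondegenerate given $(W,D^0,Z^0,\dots,Z^{s-1})$. Since $\eta$ is strictly increasing, $D^{s+1}$ is then not in their span.

Let $u\in U$ with $u_\parallel=\sum_sb_sd^s$ and $\|u_\parallel\|=1$, and put $\tilde u=\sum_sb_sz^s$. W.h.p.\ the coefficients lie in a fixed compact set, so state evolution applies uniformly in them. By Eq.~\eqref{eq:se} and $\ip{u_\parallel}{d^t}=0$, the vector $\tilde u$ is asymptotically Gaussian with variance $1/\alpha$ and independent of $(W,Z^t)$. Therefore
\[
\ip{\tilde u}{p^S\tilde u}\le1+\epsilon(\delta')+o(1),\qquad
\|p^S\tilde u\|\le k+\epsilon(\delta')+o(1).
\]
Here $\epsilon(\delta')\to0$ as $\delta'\to0$, uniformly in $t$, because it is controlled by the tails of this Gaussian law.

Put $x=(1-k)/(L+1)$ and $f=(1-x)\tilde u+xu_\parallel$. Up to the errors just displayed,
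\[
\ip f{p^Sf}\le(1-x)^2+2kx+Lx^2=1-2\beta,\qquad\beta:=\frac{(1-k)^2}{2(L+1)}.
\]
For small $\delta'$ we thus have $\ip f{p^Sf}\le1-\beta$ w.h.p. The definition of $U$ gives $\ip uf=1$. By the Cauchy--Schwarz inequality and homogeneity,
\begin{equation}
\|u_\parallel\|^2\le(1-\beta)Q_S(u)\qquad(u\in U).
\label{eq:parallel}
\end{equation}

\emph{Step 2: the unrevealed directions.}
On $U$ consider the quadratic form
\begin{align*}
R(u)&=Q_S(u)-(1+2\nu^2)\|u\|^2+(1-\nu)\|u_\perp\|^2\\
&=Q_S(u)-(\nu+2\nu^2)\|u\|^2-(1-\nu)\|u_\parallel\|^2.
\end{align*}
By Eq.~\eqref{eq:parallel}, $R(u)\ge\beta\|u\|^2/(2L)$ for small $\nu$. The associated operator $R$ differs from the diagonal matrix $1/p^S-\nu-2\nu^2$ by a perturbation of rank $O(t)$ and a restriction of codimension $O(t)$. Eigenvalue interlacing gives
\begin{align*}
\frac{1-\nu}N\operatorname{tr}R^{-1}
&\le(1-\nu)\,\E\frac{\eta'(Y)}{1-(\nu+2\nu^2)\eta'(Y)}+C\delta'+o(1)\\
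&\le\alpha-\alpha(1-k^2)\nu+C\nu^2+C\delta'+o(1).
\end{align*}
Fix $\nu$ small. For all small $\delta'$, the right-hand side is w.h.p.\ below a constant $\alpha'<\alpha$ that does not depend on $\delta'$.

A vector violating Eq.~\eqref{eq:goal} has $R(u)<(1-\nu)\|u_\perp\|^2$. Its component $u_\perp$ is then nonzero, and after normalization it lies in $\ker\tilde X$ and in
\[
T_S=\{u_\perp:\ u\in U,\ |u_\perp|=1,\ u^\top Ru\le1-\nu\}.
\]
This set is contained in the projection of an ellipsoid, so its Gaussian width is at most $\sqrt{(1-\nu)\operatorname{tr}R^{-1}}\le\sqrt{\alpha'N}$. By the escape theorem, the conditional probability of a violation for a given $S$ is at most $e^{-cN}$, with $c$ independent of $\delta'$. For small $\delta'$ there are at most $e^{cN/2}$ sets $S$. A union bound proves Eq.~\eqref{eq:goal}.

\section{Perturbation in the longitudinal direction}
\label{app:C}

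Let $Z\sim\mathcal N(0,v)$ be independent of $W$, and set $Y=W+Z$, $D=\eta(Y)-W$ and $G=Y-\eta(Y)$. Then $D+G=Z$. Equation~\eqref{eq:RS} and Gaussian integration by parts give
\begin{equation}
\E D^2=\alpha v,\qquad\E DG=0,\qquad\E G^2=(1-\alpha)v.
\label{eq:DG}
\end{equation}

\emph{Step 1: scalar quantities.}
For parameters $x$ and $\mu$, define
\[
q(h)=\frac1{1+x\,[\cH''(\eta(h))-\mu\,\Omega(\eta(h))]}.
\]
Where the denominator is positive, $\E q(Y)$ is convex in $x$ and nondecreasing in $\mu$ for $x\ge0$, and
\begin{equation}
x\,\partial_x\E q=\E q^2-\E q.
\label{eq:qder}
\end{equation}
At $(x,\mu)=(1,0)$ we have $q=\eta'$, so $\E q=\alpha$ and the derivative in $x$ is negative. Hence there are $x_1>1$ and a small $\mu_0>0$, uniform on $I$, with two properties for all $\mu\le\mu_0$. The denominator is bounded away from zero for $0\le x\le x_1$, and $\E q<\alpha$ at $x=x_1$.

Since $\E q=1$ at $x=0$, there is a unique $x\in(0,x_1)$ with $\E q=\alpha$. We use this $x$ from now on. It is continuous in $(V,\mu)$, and convexity together with Eq.~\eqref{eq:qder} gives $\E q^2<\alpha$.

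Let $\vartheta$ minimize $\E[q(Y)(D-\vartheta G)^2]$, and let $J$ be the minimum. Put
\[
b=\alpha v/J,\qquad\gamma=(b-1)/x,\qquad\varphi(W,Z)=b\,q(Y)(D-\vartheta G)-D.
\]
The minimizing property and Eq.~\eqref{eq:DG} give
\begin{equation}
\E\varphi D=\E\varphi G=\E\varphi Z=0,\qquad1/\sup q\le b\le1/\inf q.
\label{eq:orth}
\end{equation}

For $\mu=-C$ with $C$ large, $\sup q<1$, so $\gamma>0$. If $\gamma\ge0$ at $\mu_0$, choose $\mu=\mu_0$. Otherwise choose a zero of $\gamma$ in $[-C,\mu_0)$. Equation~\eqref{eq:long} says exactly that $\gamma>0$ at $\mu=0$. If it holds on $I$, the first alternative therefore always occurs once $\mu_0$ is small. By compactness of $I\times[-C,\mu_0]$, the quantities $x$, $q$ and $\alpha-\E q^2$ lie between positive constants, and $\vartheta$ is bounded.

\emph{Step 2: construction of $e$.}
Add to the recursion of Appendix~\ref{app:A} a second column, with field $\zeta^t$, an independent standard Gaussian initial vector, and the nonlinearity
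\[
\varphi(W,z)+q(W+z)\,\zeta.
\]
We also write $\zeta^t$ for the limiting Gaussian variable.

Suppose that $\zeta^t$ is independent of $(W,Z^t)$, as it is for $t=0$. By Eq.~\eqref{eq:orth}, the two new outputs are orthogonal, so the same independence holds at time $t+1$. The mean derivatives of the second output are $\E q=\alpha$ in $\zeta$ and $\E[\varphi Z]/v=0$ in $z$. Thus state evolution applies at every step.

The variances obey $\alpha\E(\zeta^{t+1})^2=\E\varphi^2+\E q^2\,\E(\zeta^t)^2$, so they converge to a limit bounded uniformly on $I$. Since $Z^t-Z^{t-1}\to0$ in $L^2$, the covariance of $\zeta^t-\zeta^{t-1}$ with $Z^t$ tends to zero. Equation~\eqref{eq:se} then gives, as $t\to\infty$,
\[
\alpha\,\E(\zeta^{t+1}-\zeta^t)^2=\E q^2\;\E(\zeta^t-\zeta^{t-1})^2+o(1).
\]
These increments vanish because $\E q^2<\alpha$, and Eq.~\eqref{eq:fixed} applies.

Evaluate $q$, $D$ and $G$ entrywise at $(w_0,z^t)$, and define
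\begin{equation}
e=\hat d+P\zeta^t=q\,[\zeta^t+b(D-\vartheta G)]+o(1).
\label{eq:e}
\end{equation}
Divide by $q$ and apply $P$. We have $PD=\hat d+o(1)$, $PG=o(1)$ and $1/q=1+x(a-\mu\omega)+o(1)$. The last error has bounded entries, so it remains negligible after multiplication by $e$, whose law converges in $W_2$. Hence
\[
e+xP[(a-\mu\omega)e]=P\zeta^t+b\,\hat d+o(1)=e+(b-1)\hat d+o(1).
\]
This is the first assertion of Proposition~\ref{pr:points}(iii). Equation~\eqref{eq:e} also gives the fourth-moment bound, and Eq.~\eqref{eq:orth} gives $\ip e{\hat d}=\alpha v+o(1)$.

\emph{Step 3: the correction acts on $e$.}
Let $\bar D=\E[D\mid Y]=\eta(Y)-f_v(Y)$. By Eq.~\eqref{eq:DG},
\[
\E\bar DG=0,\qquad\E\bar D^2=\alpha v-\mmse(v)=v\,[\alpha-m(v)].
\]
The choice of $\vartheta$ gives $\E[q(\bar D-\vartheta G)G]=0$. The limit of $\ip e{\bar D}$ is therefore
\begin{equation}
b\,\E[q(\bar D-\vartheta G)\bar D]=b\,\E[q(\bar D-\vartheta G)^2]
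\ge b\,(\inf q)\,v\,[\alpha-m(v)].
\end{equation}
This is bounded away from zero on $I$, because $v>v_*$ implies $m(v)<\alpha$.

Finally, $B(\hat w)=\chi\bar D+o(1)$. The density of $Y$ and the moments of $Y$ and $\bar D$ are bounded uniformly on $I$. We can thus choose $\chi$ so that $\E[(1-\chi(Y))^2\bar D^2]$ is uniformly as small as we wish, and then $\ip e{B(\hat w)}\ge c$ w.h.p. The quantity $\ip e{\omega e}$ converges to a limit between positive constants. Rescaling $e$ and $\gamma$ accordingly completes the proof of Proposition~\ref{pr:points}.

\end{document}
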